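# Updating and Marginalizing Ellsberg Beliefs: An Impossibility Theorem for Tame Finite-Dimensional Calculi

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what a decision maker must remember between statistical observations. We require that updating obey the likelihood principle, commute with marginalization and agree with Bayes' rule on probabilities. We also require that probability on the cells of a partition can be combined with ignorance inside the cells, as in Ellsberg's urn. We prove that no such calculus is finite-dimensional on a frame of three elements, if its operations are continuous and tame (for example, given by finite formulas in arithmetic, exp, log, max and min). Three elements is optimal. For belief functions, coherent upper probabilities and capacities, tameness is unnecessary: a continuous rule that obeys the likelihood principle and commutes with marginalization ignores all data. Finally, under Dempster conditioning and further refinement and monotonicity axioms, plausibilities that respond to data come from a probability distribution over possibility functions. The mixed utility of Giang and Shenoy extends to these distributions.

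## 1 Introduction

Probability does two jobs in Bayesian decision theory. It ranks the available acts, and it records everything needed to absorb the next observation. A theory that admits ambiguity has to find a replacement for both.

For belief functions, the second job has long been a difficulty. Shafer [17] represented an observation by a consonant belief function. He later withdrew this proposal [18], since combining two such functions by Dempster's rule does not give the representation of the joint sample. Walley [20] kept the likelihood principle and gave up Dempster's rule. He arrived at the *partially consonant belief functions* (pcb), which are probabilistic across the cells of a partition and possibilistic inside each cell. Giang and Shenoy [10] supplied a decision theory for pcb, in which utility is linear across cells and binary inside them.

The pcb class has a gap that matters for decisions. An act turns a belief about parameters into a belief about prizes, and this marginal need not be a pcb. In fact, every belief function whose foci cover the frame is a marginal of a pcb: make the foci disjoint and take them as cells. It is natural to look for a larger class that is closed under both updating and marginalization. One might try all belief functions with a better rule, or all capacities, or a belief function supplemented by some further parameters.

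We show that every such attempt fails, under a regularity condition met by the usual formulas. The main result, Theorem 1, assumes no particular form for the states of belief or for the updating rule. It says that a calculus containing Bayesian probability and Ellsberg's urns [7] cannot have a tame finite-dimensional description, even on three elements. So the conflict found by Shafer and Walley is not due to Dempster's rule, or to belief functions.

Two further results complete the picture. For the standard classes of nonadditive measures, continuity can replace tameness, and learning is then impossible altogether (Theorem 2). If the finite description is given up and Dempster conditioning is kept, then refinement and monotonicity axioms force the two-level structure that underlies mixed utility, with no partition assumed (Theorem 3).

Section 2 lists the axioms, and Section 3 proves the impossibility theorems. Section 4 derives the two-level representation and its utility. An example follows in Section 5. Section 6 compares our results with earlier work, and Section 7 concludes.

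## 2 Calculi of Belief

A *frame* is a nonempty finite set. A *coarsening* is a surjection between frames. A *likelihood* on a frame $\Theta$ is a function $\tau:\Theta\to(0,\infty)$. We make no demands about zero likelihoods.

A *calculus* assigns to each frame $\Theta$ a set $S(\Theta)$ of *states*, and has two operations. *Updating* turns a state $s$ and a likelihood $\tau$ into a state $s*\tau$ on the same frame. *Marginalization* along a coarsening $\varphi:\Omega\to\Theta$ turns $s\in S(\Omega)$ into $\varphi s\in S(\Theta)$. The identity map leaves states unchanged, and $\chi(\varphi s)=(\chi\circ\varphi)s$.

A state can be a belief function, a set of priors, a list of parameters or a preference relation on acts. We consider the following axioms.

**S1** (Likelihood principle) $s*\tau=s$ if $\tau$ is constant, and $(s*\tau)*\sigma=s*(\tau\sigma)$.

**S2** (Marginalization) $\varphi\big(s*(\tau\circ\varphi)\big)=(\varphi s)*\tau$.

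**S3** (Probability) Each strictly positive probability $p$ has a state $[p]$, and different probabilities have different states. Moreover $\varphi[p]=[\varphi p]$, and $[p]*\tau=[p']$ with $p'\propto p\,\tau^\lambda$, for a fixed $\lambda>0$.

**S4** (Ignorance inside cells) For each partition $A_1,\dots,A_n$ of a frame and each strictly positive probability $p$ on its cells, there is an *Ellsberg state* $e(p;A_1,\dots,A_n)$. It equals $[p]$ when the cells are singletons. If a coarsening $\varphi$ maps the cells onto pairwise disjoint sets, then
$$\varphi\,e(p;A_1,\dots,A_n)=e(p;\varphi A_1,\dots,\varphi A_n).$$

By S1, proportional likelihoods are equivalent, and independent observations can be processed singly or together. Axiom S2 says that evidence depending only on a coarse variable can be applied to the marginal of that variable. It is the Shenoy–Shafer distributivity axiom [19], restricted to likelihoods. In decision terms, evidence that depends only on the prize can be applied directly to the lottery.

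Axiom S3 is Bayes' rule, with Walley's scale parameter $\lambda$ allowed. Axiom S4 says that ignorance inside a cell survives when some of its elements are merged, as in Arrow and Hurwicz [1]. In belief function theory, the Ellsberg state is the pcb with $m(A_i)=p_i$.

A claim about dimension needs a regularity condition, since a closed set of priors can be coded by one real number. Fix an o-minimal expansion of the real field that includes the exponential function. Call a set or map *tame* if it is definable in this structure. By Wilkie's theorem [22], such structures exist. Every map built in finitely many steps from real constants, arithmetic, exp, log, case distinctions given by inequalities, and suprema or infima over tame sets is tame. We use three standard facts [6].

**T1** Anything defined from tame objects by a first-order formula is tame. This includes limits and derivatives.

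**T2** (Cell decomposition) Given finitely many tame sets and functions, the space has a finite cylindrical decomposition into cells such that each set is a union of cells and each function is $C^2$ on every open cell in its domain.

**T3** (Uniform finiteness) In a tame family of subsets of $\mathbb R$, the number of connected components is bounded.

The last two axioms are these.

**S5** (Finite description) The states on frames of two and three elements form tame subsets of some $\mathbb R^d$. Updating on three elements, and marginalization from three elements to two, are tame maps.

**S6** (Regularity) For each Ellsberg state $e$ and each coarsening $\psi$ onto two elements, the map $\tau\mapsto\psi(e*\tau)$ is tame and continuous.

Both hold if, on every frame, the states form a tame set of finite dimension and the operations are tame and continuous. The dimension may grow with the frame at any rate.

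## 3 Impossibility Theorems

### 3.1 Arbitrary calculi

The main proof needs a fact about tame limits. We write $D$ for the derivative with respect to $w$.

**Lemma 1** *Let $U\subseteq\mathbb R^n$ be an open box, and let $f_\varepsilon(w)\in\mathbb R^d$ be tame and jointly continuous for $(w,\varepsilon)\in U\times[0,1]$. There is an open box $B\subseteq U$ on which $f_\varepsilon$ is $C^1$ for all small $\varepsilon\ge0$, and $Df_\varepsilon\to Df_0$ uniformly. In particular, for $w\in B$ and $h\in\mathbb R^n$,*
$$f_\varepsilon(w+\varepsilon h)=f_\varepsilon(w)+\varepsilon\,Df_0(w)h+o(\varepsilon).\tag{1}$$

**Proof:** We treat the components of $f$ one at a time, so let $f$ be real-valued. By T2, decompose $U\times(0,1)$ so that on each open cell $f$ is $C^2$ and every $\partial_\varepsilon\partial_jf$ has constant sign. Above an open cell of the base, the lowest cell has the form $\{0<\varepsilon<\xi(w)\}$, with $\xi$ continuous and positive. It therefore contains $B\times(0,\varepsilon_0]$ for some closed box $B$ with nonempty interior.

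On this set $\partial_jf_\varepsilon(w)$ is monotone in $\varepsilon$. So it has a limit $g_j(w)\in[-\infty,\infty]$ as $\varepsilon\to0$. By T1 and T2, after shrinking $B$ each $g_j$ is finite and continuous, or identically $+\infty$, or identically $-\infty$. By Dini's theorem the convergence is uniform. An infinite limit is impossible, because $f$ is bounded on $B\times[0,\varepsilon_0]$.

Hence the gradients converge uniformly, and their limit is the gradient of $f_0$. The mean value theorem gives (1). ∎

**Theorem 1** *No calculus satisfies S1–S6.*

The idea is to follow a state on three elements while the likelihood of one element varies. The state traces a curve. We show that each ambiguous cell of a larger urn can be made to leave a sharp bend in this curve. A finite description allows only a bounded number of bends.

**Proof:** Suppose that S1–S6 hold. Let $\chi:\{0,1,2\}\to\{0,1\}$ merge 1 and 2, and let $\sigma_t=(1,1,e^t)$. For a state $s$ on $\{0,1,2\}$, put
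$$\gamma_s(t)=\chi(s*\sigma_t)\in\mathbb R^d.$$
For a curve $\gamma$, define the third difference
$$\Delta_\varepsilon\gamma(t)=\gamma(t+2\varepsilon)-3\gamma(t+\varepsilon)+3\gamma(t)-\gamma(t-\varepsilon).$$
By S5 and T1, the sets
$$\{t:\|\Delta_\varepsilon\gamma_s(t)\|>\eta\}\tag{2}$$
form a tame family with parameters $(s,\varepsilon,\eta)$. By T3, each has at most $M$ components, for some fixed $M$. Put $k=M+1$. We construct a set of the form (2) with at least $k$ components.

*Step 1: the urn.* Let
$$\Omega=\{0\}\cup\big(\{1,\dots,k\}\times\{1,2,3\}\big).$$
Let $e$ be the Ellsberg state that gives equal probability to $\{0\}$ and to each cell $\{i\}\times\{1,2,3\}$. For $x\in\mathbb R^{k\times3}$, define $\tau_x(0)=1$ and $\tau_x(i,j)=\exp x_{ij}$. Let $\psi$ send $0$ to $0$ and all other elements to $1$. Put
$$G(x)=\psi(e*\tau_x).$$
By S6, $G$ is tame and continuous. It has two further properties.

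(a) *$G(x)$ depends only on the $k$ sets $\{x_{i1},x_{i2},x_{i3}\}$.*

To see this, coarsen $\Omega$ by keeping $0$ and sending $(i,j)$ to $(i,x_{ij})$. Both $\tau_x$ and $\psi$ factor through this coarsening. By S2 and S4, $G(x)$ can be computed from the Ellsberg state on the coarser frame. That frame, that state and the induced likelihood depend only on the $k$ sets.

(b) *If $x_{ij}=a_i$ for all $i,j$, then $G(x)=\beta\big(\sum_i\exp(\lambda a_i)\big)$. Here $\beta(r)$ is the state of the probability on $\{0,1\}$ with odds $r$ in favor of 1.*

In this case the coarser frame has singleton cells, so S3 applies. By (b), $\beta$ is tame, and by S3 it is injective. Therefore $\beta'$ exists, is continuous and is nonzero outside a finite set.

For $w=(a,b)\in\mathbb R^k\times\mathbb R^k$, write $G_\varepsilon(a,b)$ for the value of $G$ at the array $x$ with rows
$$x_i=(a_i,\ a_i+\varepsilon,\ b_i).$$
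Let $\varphi:\Omega\to\{0,1,2\}$ send $0$ to $0$, $(i,1)$ and $(i,2)$ to $1$, and $(i,3)$ to $2$. Put $s(w,\varepsilon)=\varphi(e*\tau_x)$ for this array. Since $\psi=\chi\circ\varphi$, axioms S1 and S2 give
$$\gamma_{s(w,\varepsilon)}(t)=G_\varepsilon(a,b+t\mathbf 1),\tag{3}$$
where $\mathbf 1=(1,\dots,1)$.

*Step 2: every cell matters.* Define
$$t_i=t_i(w)=a_i-b_i,\qquad P_i(w)=G_0(a,b+t_i\mathbf 1).$$
Let $h_i\in\mathbb R^{2k}$ be the direction that increases $a_i$ and $b_i$ at unit rate and fixes the other coordinates. We claim that there is an open box $W$ on which every $P_i$ is $C^1$ and
$$DP_i(w)h_i\ne0\qquad(i=1,\dots,k).\tag{4}$$

Consider the tame continuous families
$$f^i_\delta(a,v)=P_i(a,a+\delta v)=G_0\big(a,\ a+\delta(v-v_i\mathbf 1)\big).$$
By (b), $f^i_0(a,v)=\beta\big(\sum_j\exp(\lambda a_j)\big)$. Start with a box of pairs $(a,v)$ on which $\beta'$ exists and is nonzero at this sum. There $\partial f_0^i/\partial a_i\neq0$ for every $i$.

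Apply Lemma 1 to the $k$ families in turn. This gives a point $(a,v)$ and a $\delta>0$ such that every $f^i_\delta$ is $C^1$ near $(a,v)$ and $\partial f^i_\delta/\partial a_i\ne0$ there. The change of variables $w=(a,a+\delta v)$ is linear and invertible, and it turns this derivative into $DP_i(w)h_i$. The claim follows.

*Step 3: the choice of $w$.* Shrink $W$ so that $t_1(w),\dots,t_k(w)$ range over disjoint closed intervals. Fix numbers $c_1,\dots,c_{k-1}$, one in each gap between consecutive intervals. Put
$$Q^j_\varepsilon(w)=G_\varepsilon(a,b+c_j\mathbf 1).$$
For $r\in\{-1,0,1,2\}$, put
$$P^{i,r}_\varepsilon(w)=G_\varepsilon(a,b'),\qquad b'_i=a_i+r\varepsilon,\quad b'_l=b_l+t_i(w)\ \ (l\ne i).$$
These are finitely many tame continuous families, and $P^{i,r}_0=P_i$. Apply Lemma 1 to each in turn, starting inside $W$. Fix $w$ in the final box, and write $\gamma=\gamma_{s(w,\varepsilon)}$. Below, $o(\varepsilon)$ refers to $\varepsilon\to0$ with this $w$ fixed.

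*Step 4: no bend at $c_j$.* By (3) and (1),
$$\gamma(c_j+r\varepsilon)=Q^j_\varepsilon(w)+r\varepsilon\,u_j+o(\varepsilon)$$
for a vector $u_j$ independent of $r$ and $\varepsilon$. A third difference annihilates terms that are affine in $r$. Hence
$$\Delta_\varepsilon\gamma(c_j)=o(\varepsilon).\tag{5}$$

*Step 5: a bend at every $t_i$.* Let $n_i$ be the direction that decreases $b_i$ at unit rate. Moving along $n_i$ increases $t_i$ at the same rate. By (3) and (1),
$$\gamma(t_i+r\varepsilon)=P^{i,r}_\varepsilon(w+r\varepsilon n_i)=P^{i,r}_\varepsilon(w)+r\varepsilon\,DP_i(w)n_i+o(\varepsilon).$$
Therefore
$$\Delta_\varepsilon\gamma(t_i)=\big(P^{i,2}_\varepsilon-3P^{i,1}_\varepsilon+3P^{i,0}_\varepsilon-P^{i,-1}_\varepsilon\big)(w)+o(\varepsilon).\tag{6}$$

We now use (a) twice. In both $P^{i,0}_\varepsilon(w)$ and $P^{i,1}_\varepsilon(w)$, row $i$ has the set of values $\{a_i,a_i+\varepsilon\}$, and the other rows agree. So the middle terms of (6) cancel.

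In $P^{i,2}_\varepsilon(w)$, row $i$ is $(a_i,\ a_i+\varepsilon,\ a_i+2\varepsilon)$. In $P^{i,-1}_\varepsilon(w+\varepsilon h_i)$, it is $(a_i+\varepsilon,\ a_i+2\varepsilon,\ a_i)$. The other rows agree, because moving along $h_i$ leaves $t_i$ unchanged. So these two values are equal. By (1) again,
$$\Delta_\varepsilon\gamma(t_i)=P^{i,-1}_\varepsilon(w+\varepsilon h_i)-P^{i,-1}_\varepsilon(w)+o(\varepsilon)=\varepsilon\,DP_i(w)h_i+o(\varepsilon).\tag{7}$$

Put $\kappa=\frac12\min_i\|DP_i(w)h_i\|$, which is positive by (4). Take $s=s(w,\varepsilon)$ and $\eta=\kappa\varepsilon$ in (2). For small $\varepsilon$, this set contains every $t_i$ by (7), and contains no $c_j$ by (5). It has at least $k=M+1$ components, which is a contradiction. ∎

The familiar theories show how little room there is in the theorem.

| Theory | What it gives up |
|---|---|
| Probability | Ellsberg states (S4) |
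| Possibility with the product rule | Probabilities (S3) |
| Pcb with Walley's rule | Closure under marginalization |
| Belief functions, with Dempster's rule and consonant likelihoods | Combining observations (S1) |
| Closed convex sets of priors, with Bayes' rule | Finite description (S5) |

The last calculus satisfies S1–S4 and S6. On two elements its states are intervals, and their updating is tame. So "three elements" in S5 cannot be replaced by "two elements".

Theorem 1 also applies to decision models, since states may be preference relations. A model that satisfies S1–S4 and S6 cannot describe all its prior and posterior preferences on three states of nature by finitely many parameters with tame operations.

### 3.2 Nonadditive measures

A *capacity* is a monotone set function $v$ with $v(\emptyset)=0$ and $v(\Theta)=1$. We read it as a plausibility. Its image under any map $\varphi$ is $(\varphi v)(B)=v(\varphi^{-1}B)$. Its *vacuous extension* along a coarsening $\pi:\Omega\to\Theta$ is $A\mapsto v(\pi A)$.

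A *polyhedral class* assigns to each frame a convex polytope $K(\Theta)$ of capacities, and is closed under images and vacuous extensions. Examples are the plausibility functions of belief functions, the $n$-alternating capacities, the coherent upper probabilities, and all capacities.

**Theorem 2** *Suppose that the states of a calculus form a polyhedral class, with the usual marginalization. If updating is jointly continuous and satisfies S1 and S2, then $v*\tau=v$ for all $v$ and $\tau$.*

**Proof:** A *tie* of $v$ is a pair $(B,\theta)$ with $v(B\cup\{\theta\})=v(B)$. We first show that updating preserves the set of ties.

Let $\pi:\Theta\times\{0,1\}\to\Theta$ be the projection. Let $F(v)$ be the nonempty polytope of states $w$ with $\pi w=v$. By S1 and S2, updating by $\tau\circ\pi$ is a homeomorphism from $F(v)$ onto $F(v*\tau)$. By invariance of dimension, $\dim F$ is constant on the orbit $\{v*\tau\}$.

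Fix $v$, and let $v'\in K(\Theta)$ be close enough to $v$. Then $v'$ has no tie that $v$ lacks. Also $v''=2v'-v$ belongs to $K(\Theta)$, because $K(\Theta)$ is a polytope. By convexity,
$$F(v')\supseteq\tfrac12F(v)+\tfrac12F(v'').$$

Suppose that $v'$ lacks a tie $(B,\theta)$ of $v$. Then $v''(B\cup\{\theta\})>v''(B)$. Put $A=\pi^{-1}B\cup\{(\theta,0)\}$. By monotonicity, every $w\in F(v)$ has $w(A)=v(B)$. The images of $v''$ under $\omega\mapsto(\omega,0)$ and $\omega\mapsto(\omega,1)$ belong to $F(v'')$. They give $A$ the different values $v''(B\cup\{\theta\})$ and $v''(B)$. Hence $\dim F(v')>\dim F(v)$.

It follows that the set of ties is locally constant on each orbit. Orbits are connected, so it is constant.

Now let $\pi:\Theta\times\{1,2,3\}\to\Theta$ be the projection. Let $V$ be the set of states $w$ for which $w(A)$ depends only on $\pi A$. This condition is a list of ties, so updating preserves $V$. Each $w\in V$ is determined by $\pi w$.

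Fix $\theta\in\Theta$ and $c>0$. For $J\subseteq\{1,2,3\}$, let $T_J:V\to V$ be updating by the likelihood equal to $c$ on $\{\theta\}\times J$ and to 1 elsewhere. Suppose that $J$ is nonempty and proper. Coarsen onto $\Theta\cup\{\theta'\}$ by sending $\{\theta\}\times J$ to a new element $\theta'$ and projecting the other elements. The marginal of $w\in V$ on this frame does not depend on $J$, and neither does the induced likelihood. By S2, $\pi(T_Jw)$ does not depend on $J$. So
$$T_{\{1\}}=T_{\{2\}}=T_{\{3\}}=T_{\{1,2\}}.$$

By S1, $T_{\{1,2\}}=T_{\{1\}}T_{\{2\}}$, and these maps are invertible. All four are therefore the identity, and so is $T_{\{1,2,3\}}$.

Apply this to the vacuous extension of any $v\in K(\Theta)$, and marginalize. We find that $v$ is unchanged by the likelihood equal to $c$ at $\theta$ and to 1 elsewhere. Every likelihood is a product of likelihoods of this form. ∎

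## 4 Random Possibility and Mixed Utility

We now give up the finite description. A state will still report a belief function, but it may hold more information than it reports. We replace S3–S6 by the following axioms.

**D1** (Plausibility) Each state $s$ reports the plausibility function $Pl_s$ of a belief function, and $Pl_{\varphi s}=\varphi Pl_s$.

**D2** (Refinement) For each $s\in S(\Theta)$ and each frame $J$, there is a state $s^J$ on $\Theta\times J$. Its marginal on $\Theta$ is $s$, and it reports the vacuous extension of $Pl_s$. Each coarsening $J\to J'$ carries $s^J$ to $s^{J'}$.

**D3** (Conditioning) If $Pl_s(B)>0$, then $Pl_{s*\tau}(B)>0$. For $A\subseteq B$, the ratio $Pl_{s*\tau}(A)/Pl_{s*\tau}(B)$ then depends on $\tau$ only through its values on $B$.

**D4** (Monotonicity) For $A=\{\theta\}$, the ratio in D3 is nondecreasing in $\tau(\theta)$.

The ratio in D3 is Dempster's conditional plausibility. The axiom says that the likelihoods of excluded hypotheses do not matter. It implies that any ratio $Pl_{s*\tau}(A)/Pl_{s*\tau}(C)$ with positive denominator depends only on the values of $\tau$ on $A\cup C$.

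Let $\Pi(\Theta)=\{z\in[0,1]^\Theta:\max z=1\}$ be the set of possibility functions. A *random possibility* is a probability measure $H$ on $\Pi(\Theta)$. It reports
$$Pl_H(A)=\int\max_{\theta\in A}z(\theta)\,H(dz).$$
To marginalize $H$, maximize $z$ over the merged elements. To update it, weight each $z$ by $\max(\tau^\lambda z)$, replace $z$ by $\tau^\lambda z/\max(\tau^\lambda z)$, and normalize the weights. To refine it, extend $z$ so that it is constant on the copies of each element.

Direct substitution shows that this calculus satisfies S1–S4, S6 and D1–D4. Up to the parameter $\lambda$, it is the calculus of random fuzzy sets developed by Denœux [4]. The next theorem shows that the axioms allow no other way for plausibilities to respond to data.

We need one published result. A function $\ell:[0,\infty)^\Theta\to[0,\infty)$ is *completely alternating* if, for all $n\ge1$ and $a_0,\dots,a_n$,
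$$\sum_{I\subseteq\{1,\dots,n\}}(-1)^{|I|}\,\ell\Big(a_0\vee\bigvee_{i\in I}a_i\Big)\le0,$$
where $\vee$ is the coordinatewise maximum. If $\ell$ is also homogeneous of degree one, then
$$\ell(a)=\int\max(az)\,H(dz)\tag{8}$$
for a unique finite measure $H$ on $\Pi(\Theta)$. This is the spectral representation of stable tail dependence functions [15, 16]. The usual normalization, that $\ell$ equals 1 on unit vectors, is obtained by deleting null coordinates and rescaling the others.

**Theorem 3** *Assume S1, S2 and D1–D4, and let $s\in S(\Theta)$. Either $Pl_{s*\tau}=Pl_s$ for all $\tau$, or there are $\lambda>0$ and a random possibility $H$ such that, for all $\tau$ and $A$,*
$$Pl_{s*\tau}(A)=\frac{\int\max_{\theta\in A}\tau(\theta)^\lambda z(\theta)\,H(dz)}{\int\max_{\theta\in\Theta}\tau(\theta)^\lambda z(\theta)\,H(dz)}.\tag{9}$$
*For given $\lambda$, the measure $H$ is unique.*

**Proof:** For a likelihood $\sigma$ on $\Theta\times J$, let $P_\sigma$ be the plausibility reported by $s^J*\sigma$.

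*Step 1: dominated copies.* Suppose that $\sigma(\theta,j)\le\sigma(\theta,j')$. We claim that adding $(\theta,j)$ to a set containing $(\theta,j')$ does not change $P_\sigma$.

Put $B=\{(\theta,j),(\theta,j')\}$. If $Pl_s(\{\theta\})=0$, then $P_\sigma(B)=0$, by D3 applied to the inverse update. Otherwise, consider $P_\sigma(\{(\theta,j')\})/P_\sigma(B)$. By S1, D2 and D3, this ratio is 1 when the two likelihood values are equal. By D4, it remains 1 when $\sigma(\theta,j')$ is larger. In either case, every focus containing $(\theta,j)$ contains $(\theta,j')$. This proves the claim.

*Step 2: an unnormalized plausibility.* For $a\in[0,\infty)^\Theta$, take $J=\{0,1\}$. Put $\sigma(\theta,0)=1$, and put $\sigma(\theta,1)=a(\theta)$ on the support of $a$. Define
$$N(a)=\frac{P_\sigma(\operatorname{supp}a\times\{1\})}{P_\sigma(\Theta\times\{0\})}.$$
By D3, the remaining values of $\sigma$ are irrelevant. By S1 and D2, $N(\mathbf 1_A)=Pl_s(A)$.

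Now take any $J$ containing $0$ and at least one other element, and any $\sigma$ equal to 1 on $\Theta\times\{0\}$. For $A\subseteq\Theta\times(J\setminus\{0\})$, put $a_A(\theta)=\max\{\sigma(\theta,j):(\theta,j)\in A\}$, with $\max\emptyset=0$. Then
$$P_\sigma(A)/P_\sigma(\Theta\times\{0\})=N(a_A).\tag{10}$$
To prove this, use Step 1 to shrink $A$ to one maximizing copy of each $\theta$ that it meets. By D3, we may then reset $\sigma(\theta,j)$ for all $j\ne0$, to $a_A(\theta)$ if this is positive and to 1 otherwise. By Step 1 again, enlarge $A$ to $\operatorname{supp}a_A\times(J\setminus\{0\})$. Finally, merge the nonzero elements of $J$, using S2, D1 and D2.

*Step 3: properties of $N$.* Given $a_0,\dots,a_n$, place each on its own copy of $\Theta$, next to the reference copy $\Theta\times\{0\}$. By (10), their maxima correspond to unions of events. Plausibility functions are completely alternating with respect to union. Hence $N$ is completely alternating, and in particular nondecreasing.

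Next, give three copies of $\Theta$ the likelihoods $\mathbf 1$, $c\mathbf 1$ and $ca$, using any positive values off the support of $a$. By (10), $N(ca)/N(c\mathbf 1)$ is a ratio of plausibilities of events in the last two copies. By D3, we may change the likelihood on the first copy to $c\mathbf 1$. By S1, we may then divide all likelihoods by $c$. The ratio becomes $N(a)/N(\mathbf 1)=N(a)$. Thus
$$N(ca)=N(c\mathbf 1)N(a).$$
The positive function $c\mapsto N(c\mathbf 1)$ is multiplicative and nondecreasing. So it equals $c^\lambda$ for some $\lambda\ge0$.

Finally, give two copies the likelihoods $\mathbf 1$ and $\tau$. By (10),
$$P_\sigma(A\times\{1\})/P_\sigma(\Theta\times\{1\})=N(\tau\mathbf 1_A)/N(\tau).$$
By D3, we may change the likelihood on the reference copy to $\tau$. Step 1, S2, D1 and D2 then give
$$Pl_{s*\tau}(A)=N(\tau\mathbf 1_A)/N(\tau).\tag{11}$$

*Step 4: the representation.* If $\lambda=0$, monotonicity gives $N(\tau\mathbf 1_A)=N(\mathbf 1_A)$, so $Pl_{s*\tau}=Pl_s$. If $\lambda>0$, apply (8) to $\ell(a)=N(a^{1/\lambda})$. The measure $H$ is a probability because $\ell(\mathbf 1)=1$, and (11) becomes (9).

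For uniqueness, choose $\theta$ with $Pl_s(\{\theta\})>0$. The denominator of (9) must equal $\tau(\theta)^\lambda Pl_s(\{\theta\})/Pl_{s*\tau}(\{\theta\})$. This determines the integral in (8) for positive $a$, and by continuity for all $a$. So it determines $H$. ∎

Walley's partition is the idempotent case of (9). Suppose that $Pl_s$ gives all singletons the same value $c$, and is unchanged when combined with itself by Dempster's rule. Its commonality function $Q(A)=\int\min_Az\,dH$ then takes only the values $0$ and $c$ on nonempty sets. For each pair $\theta,\theta'$, either $z(\theta)=z(\theta')$ almost surely, or $z(\theta)z(\theta')=0$ almost surely. So $H$ is uniform on the indicator functions of the cells of a partition, and (9) is Walley's formula.

We turn to preferences. Let $W$ be a finite set of prizes, with best prize $\overline w$ and worst prize $\underline w$. An act maps a random possibility on $\Theta$ to one on $W$, which we call a *lottery*. For fixed $\lambda$, Theorem 3 shows that the lottery records exactly the plausibilities of the sets of prizes after every possible observation about the prize.

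Following [9, 10], let $\mathcal B=\{\langle\mu,\nu\rangle\in[0,1]^2:\max(\mu,\nu)=1\}$. It is totally ordered, with larger $\mu$ and smaller $\nu$ preferred. Fix $qu:W\to\mathcal B$ with $qu(\overline w)=\langle1,0\rangle$ and $qu(\underline w)=\langle0,1\rangle$. The binary utility of $z\in\Pi(W)$ is the componentwise maximum
$$QU(z)=\max_w z(w)\,qu(w).$$
Consider these axioms for a preference relation $\succeq$ on lotteries.

**U1** (Order and continuity) $\succeq$ is complete and transitive, and its upper and lower contour sets are closed under weak convergence.

**U2** (Independence) For $0<\alpha<1$, $H\succeq H'$ iff $\alpha H+(1-\alpha)H''\succeq\alpha H'+(1-\alpha)H''$.

**U3** (Possibilistic lotteries) Point masses are ranked by $QU$.

Axiom U3 is the conclusion of the possibilistic representation theorem in [9]. Once the two-level structure is available, the utility theorem follows from standard results.

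**Theorem 4** *$\succeq$ satisfies U1–U3 iff it is represented by*
$$u(H)=\int t\big(QU(z)\big)\,H(dz),\tag{12}$$
*where $t:\mathcal B\to[0,1]$ is continuous, strictly increasing and onto.*

**Proof:** By Grandmont's theorem [11], U1 and U2 hold iff $\succeq$ is represented by $\int U\,dH$ for a continuous function $U$ on the compact metric space $\Pi(W)$. Axiom U3 then holds iff $U=t\circ QU$ with $t$ strictly increasing. The possibility function $[\mu/\overline w,\nu/\underline w]$ depends continuously on its binary utility $\langle\mu,\nu\rangle$, so $t$ is continuous. A positive affine transformation makes its range $[0,1]$. Conversely, $t\circ QU$ is continuous for every such $t$. ∎

For a lottery induced by a pcb, (12) is the mixed utility of [10].

## 5 An Example

An urn contains 30 red balls and 60 balls that are yellow or white in unknown proportion. Gamble I wins on red or white and loses on yellow. Write possibility functions in the order (win, lose). The lottery of Gamble I puts probability $1/3$ on $(1,0)$ and $2/3$ on $(1,1)$.

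Gamble II is a bet between two hypotheses, with no prior and with relative likelihoods $(1,2/3)$. Its lottery is the point mass at $(1,2/3)$.

Take $\lambda=1$, $t\langle\mu,1\rangle=0.4\mu$ and $t\langle1,\nu\rangle=1-0.6\nu$. In each gamble, a test is performed that is positive with probability $1/2$ if the gamble wins and $3/4$ if it loses. The result is positive, so $\tau\propto(1,3/2)$.

The lottery of Gamble I now puts probability $1/4$ on $(1,0)$ and $3/4$ on $(2/3,1)$. That of Gamble II becomes the point mass at $(1,1)$.

| | $Pl(\text{win})$ | $Pl(\text{lose})$ | Utility |
|---|---|---|---|
| I, before the test | 1 | 2/3 | 0.60 |
| II, before the test | 1 | 2/3 | 0.60 |
| I, after the test | 3/4 | 3/4 | 0.45 |
| II, after the test | 1 | 1 | 0.40 |

Before the test, the gambles have the same belief function on prizes and the same utility. After the same evidence, a sure prize of utility 0.42 is preferred to II but not to I.

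The belief function has therefore lost information needed for the next decision. Theorem 2 shows that no continuous change of updating rule can repair this while keeping S1, S2 and a response to data. Theorem 1 shows that, once there are three prizes, finitely many extra parameters with tame continuous operations cannot repair it either.

## 6 Related Works

Walley [20] characterized belief function representations of statistical evidence under axioms formulated with Dempster's rule. His negative conclusion concerns that rule. Theorem 2 covers every continuous rule satisfying S1 and S2, and Theorem 1 does not assume that states are set functions. Cuzzolin [3] gives a recent survey of the proposed inference methods.

Jaffray [14] showed that applying Bayes' rule to the probabilities that dominate a belief function gives another belief function as lower envelope, but that this envelope can lose information needed for further updating. His result concerns one particular rule. Our theorems show that such a loss cannot be avoided under the stated axioms.

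The closest predecessor of Theorem 1 that we know is Wasserman's theorem [21]. It characterizes the density ratio classes of priors by their invariance under Bayesian updating and marginalization. There, the states are classes of priors and the rule is Bayes' rule. Density ratio classes have finitely many parameters on a finite frame, but they cannot represent Ellsberg's urn. Theorem 1 shows that no tame, continuous, finite-dimensional enlargement can include the Ellsberg states and keep S1–S3. Our question is also analogous to the classical one about sufficient statistics of fixed dimension [2], although the proof is different.

Mixtures of possibility measures go back to Zadeh [23]. Houssineau and Bishop [12] used them for filtering. Denœux [4] showed that they reconcile the possibilistic reading of likelihood with Bayesian inference. The calculus in Section 4 is due to these authors. Theorem 3 adds the converse, that S1, S2 and D1–D4 force this form. Its last step uses the extreme value theory of Molchanov [15] and Ressel [16]. Houssineau and Chérief-Abdellatif [13] study axiomatic foundations for updating within possibility theory.

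Giang [8] studied the sequential consistency of mixed utility, and related belief functions to pcb on an extended state space. Denœux and Shenoy [5] axiomatized an interval-valued utility for general belief functions. These works concern the evaluation of a given belief function. Our results concern what must be retained for the next evaluation.

## 7 Summary and Conclusions

Bayesian probability and Ellsberg's urns cannot be placed in one tame, continuous, finite-dimensional calculus that obeys the likelihood principle and commutes with marginalization. The obstruction appears on three elements and not on two. Partially consonant belief functions avoid it by giving up marginalization.

If marginalization is restored and Dempster conditioning is kept, the refinement and monotonicity axioms lead to probability distributions over possibility functions. These are the natural domain of mixed utility.

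Our results concern exact updating, and leave room for useful approximations of bounded size. We do not know whether continuity alone suffices in Theorem 1, beyond the classes covered by Theorem 2.
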